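# Self-Tuning Policy-Guided Model Predictive Control with a Time-Uniform Performance Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy-guided model predictive control penalizes, with weight $\rho$, the distance of the terminal state from a policy rollout, and limits this distance to $\tau$. If the policy's value function is $L$-Lipschitz and $\rho<L$, the known bound on the excess cost over the policy grows by $(L-\rho)\tau$ per undiscounted step. We remove this growth without knowledge of $L$. The weight is tuned from rollout costs, and the terminal state is re-optimized only within a distance $D$ of the policy's own trajectory, which is no restriction if the state set has diameter at most $D$. For nonnegative stage costs and any $\varepsilon\in(0,1]$, the nominal excess cost is at most $(1+\varepsilon)^2D(L-\rho)/\varepsilon$ at all times, and the weight never exceeds $(1+\varepsilon)L$. The result extends to general terminal costs. If the state set has diameter at most $D$, costs are bounded and whole plans of length $N$ are applied, the undiscounted average cost is also within $O(1/N)$ of that of every policy with a Lipschitz value function whose $N$-step rollouts end within $\tau$ of the guiding policy's. For time-varying problems, we show that no deterministic controller with $N$ steps of preview achieves a better trade-off between these two guarantees, up to a factor that tends to one as $\varepsilon$ and $\tau/D$ tend to zero.

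## I. Introduction

Model predictive control (MPC) replaces a long-term control problem by a sequence of short ones, and relies on a terminal cost and a terminal constraint to account for what lies beyond the horizon [1]. In economic MPC, the stage cost is the operating cost of the plant. The terminal ingredients then determine the benchmark against which the closed loop can be certified.

The classical benchmark is an optimal steady state or periodic orbit [2], [3], or a given time-varying trajectory [4]. Fagiano and Teel [5] let the optimizer choose the terminal steady state. Müller *et al.* [6], [7] adapt the terminal weight of that scheme online and bound the asymptotic average cost in terms of steady-state costs. Without terminal conditions, near-optimality follows from turnpike properties [8]. Applying several inputs of each plan is useful when optimal operation is periodic [9], and averaging such multi-step controllers gives a loss of order $1/N$ in convex problems with switching costs [10].

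Msaad and McAllister [11] introduced policy-guided MPC (PG-MPC), whose benchmark is a given policy $\pi$. The terminal region is a ball of radius $\tau$ around a rollout of $\pi$, and the distance to its center has weight $\rho$. For nonnegative stage costs, discount factor $\gamma$ and an $L$-Lipschitz value function $J_\pi$, they prove that the closed-loop stage costs $\ell_\kappa(k)$ satisfy

$$
\sum_{k=0}^{T-1}\gamma^k\ell_\kappa(k)\le J_\pi(x)+\gamma^N d\sum_{k=0}^{T-1}\gamma^k,\qquad d:=(L-\rho)_+\tau, \tag{1}
$$

where $(\cdot)_+:=\max\{\cdot,0\}$. Their subsequent paper [12] allows general terminal costs, obtains a bound without an error term, and proves asymptotic stability under further assumptions. It requires the terminal cost to dominate $J_\pi(x)-J_\pi(x_f)$ on the terminal region with center $x_f$. This generalizes the case $\rho\ge L$ of (1).

Both results depend on a sufficiently large terminal penalty, and the required size is determined by the unknown function $J_\pi$. If the penalty is too small, the undiscounted loss can grow linearly in time. If it is too large, the controller rejects profitable departures from the policy. Indeed, $\pi$ itself satisfies (1), so a bound relative to $\pi$ is most informative when it comes with a guarantee of improvement.

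This paper makes three contributions.

1. We give a self-tuning weight for which the error term in (1) is also bounded by a constant independent of $T$ (Theorem 1). The assumptions of [11] suffice, provided that the terminal region is restricted to a tube of radius $D$ around the policy's trajectory. The theorem also covers general terminal costs that violate the condition of [12] by an unknown multiple of a distance function.
2. For bounded state sets, we compare the same closed loop with all policies that have a Lipschitz value function and whose rollouts end within $\tau$ of those of $\pi$ (Theorem 3).
3. We show that (1) is tight for a fixed weight (Proposition 1). We also prove a lower bound for deterministic controllers with finite preview on undiscounted time-varying problems. It matches our trade-off asymptotically, including the leading constant (Theorem 4).

Several ideas are borrowed. The rollout center, the candidate solution and the shifted cost are from [11], and online tuning of a terminal weight is from [6]. Simulating a prior policy alongside the controller is used in anytime-competitive control [13], [14], where the safety margin is computed from known sensitivity constants. Replacing an unknown constant by a running certified lower bound is in the spirit of D-adaptation [15]. One proof averages over shifts of a geometric grid, as in randomized search [16]; our controller is deterministic.

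## II. Self-Tuning Policy-Guided Model Predictive Control

### A. Problem formulation

Consider the system

$$
x(k+1)=f_k(x(k),u(k)),\qquad x(0)=x,
$$

with constraints $x(k)\in\mathbb X\subseteq\mathbb R^{n_x}$ and $u(k)\in\mathbb U\subseteq\mathbb R^{n_u}$, stage costs $\ell_k$, and discount factor $\gamma\in(0,1]$. The problems in [11], [12] are time-invariant special cases.

**Assumption 1 (Regularity).** The functions $f_k:\mathbb X\times\mathbb U\to\mathbb R^{n_x}$ and $\ell_k:\mathbb X\times\mathbb U\to\mathbb R$ are continuous, $\mathbb X$ is closed, and $\mathbb U$ is compact.

### B. Available policy

A policy $\mu=(\mu_k)$ is *admissible* if $\mu_k(x)\in\mathbb U$ and $f_k(x,\mu_k(x))\in\mathbb X$ for all $k$ and all $x\in\mathbb X$. Let $\phi_\mu(s,t;x)$ be its state at time $t$ when started from $x$ at time $s$. Let $C_\mu(s,t;x)$ be the sum of $\gamma^k\ell_k$ over $s\le k<t$ along this trajectory.

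A *value function* of $\mu$ is any sequence $J_\mu^k:\mathbb X\to\mathbb R$ satisfying

$$
J_\mu^k(x)=\ell_k(x,\mu_k(x))+\gamma J_\mu^{k+1}(f_k(x,\mu_k(x))).
$$

Iterating gives

$$
\gamma^sJ_\mu^s(x)=C_\mu(s,t;x)+\gamma^tJ_\mu^t(\phi_\mu(s,t;x)). \tag{2}
$$

The infinite-horizon cost-to-go is a value function whenever it converges. For $\gamma=1$, so is $h(x)-kg$ if $\mu$ has average cost $g$ and relative value function $h$. A value function is called $L$-Lipschitz if every $J_\mu^k$ is.

The designer selects two functions on $\mathbb X\times\mathbb X$:

- a continuous nominal terminal cost $F$, of any sign, with $F(x,x)=0$;
- a finite, nonnegative, symmetric and lower semicontinuous function $\sigma$ that vanishes exactly on the diagonal.

We call $F=0$, $\sigma(x,x')=|x-x'|$ the *basic design*, where $|\cdot|$ is the Euclidean norm.

**Assumption 2 (Guiding policy).** The policy $\pi$ is admissible and has a value function such that, for some $L\ge0$,

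$$
J_\pi^k(x)-J_\pi^k(x')\le F(x,x')+L\sigma(x,x')\qquad\forall k\ge0,\ \forall x,x'\in\mathbb X.
$$

The controller knows neither $J_\pi$ nor $L$. For the basic design, Assumption 2 is the Lipschitz condition of [11]. If $\mathbb X$ is compact and $J_\pi$ is uniformly bounded, possibly discontinuous, then Assumption 2 holds for *every* $F$ with $\sigma(x,x')=\mathbf 1[x\ne x']$.

### C. Self-tuning framework

Fix a horizon $N\ge1$, a number $M\in\{1,\dots,N\}$ of inputs applied per update, and parameters $\rho>0$, $\tau\ge0$, $D>0$ and $\varepsilon\in(0,1]$. Update $j\ge0$ takes place at time $jM$. Set

$$
t_j:=jM+N,\qquad w_j:=\gamma^{t_j}\qquad(j\ge-1).
$$

Let $z_j$ denote the terminal state of the plan chosen at update $j$. As plan $-1$ we take the rollout of $\pi$ over the first $N-M$ steps, so that $z_{-1}=\phi_\pi(0,t_{-1};x)$. Define

$$
c_j:=\phi_\pi(t_{j-1},t_j;z_{j-1}),\qquad y_j:=\phi_\pi(0,t_j;x).
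$$

Here $c_j$ is the center used in [11], and $y_j$ is the state that $\pi$ would have reached on its own. Note that $c_0=y_0$. The terminal region is

$$
\mathbb X_j:=\begin{cases}\{z\in\mathbb X\mid \sigma(z,c_j)\le\tau,\ \sigma(z,y_j)\le D\}&\text{if }\sigma(c_j,y_j)\le D,\\ \{c_j\}&\text{otherwise.}\end{cases}
$$

Starting from the current state $x(jM)$, update $j$ solves

$$
\min\ \sum_{k=jM}^{t_j-1}\gamma^k\ell_k(\hat x(k),\hat u(k))+w_j\big[F(\hat x(t_j),c_j)+\rho_j\sigma(\hat x(t_j),c_j)\big] \tag{3}
$$

subject to the dynamics, the state and input constraints, and $\hat x(t_j)\in\mathbb X_j$. The first $M$ inputs of a minimizer are applied. For the basic design with $M=1$ and $D\ge\operatorname{diam}\mathbb X$, this is exactly the problem of [11] with weight $\rho_j$.

It remains to specify $\rho_j$. For $0\le a<b$ and a function $g$ on $\mathbb X\times\mathbb X$, let

$$
S_g(a,b):=w_a\,g(z_a,y_a)+\sum_{a<i<b}w_i\,g(z_i,c_i)+w_b\,g(y_b,c_b).
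$$

Define the observed excess of the rollout costs by

$$
\Delta(a,b):=\sum_{i=a}^{b-1}\big[C_\pi(t_i,t_{i+1};z_i)-C_\pi(t_i,t_{i+1};y_i)\big]-S_F(a,b).
$$

The weight is

$$
\rho_j:=(1+\varepsilon)\hat L_j,\qquad \hat L_j:=\min\{\lambda\ge\rho\mid \Delta(a,b)\le\lambda S_\sigma(a,b)\ \ \forall\,0\le a<b\le j\}. \tag{4}
$$

All quantities in (4) are available before (3) is solved, and they involve only data with time index below $jM+N$. With stored partial sums, update $j$ needs $M$ additional policy steps and $O(j)$ arithmetic operations.

## III. Closed-Loop Guarantees

Write $\ell_\kappa(k)$ for the closed-loop stage cost and $\ell_\mu(k)$ for the stage cost of a policy $\mu$ started from $x$ at time zero. Set $\delta_i:=\sigma(z_i,c_i)$. With $J=J_\pi^{t_i}$, define

$$
\begin{aligned}
h_i&:=w_i[J(z_i)-J(c_i)-F(z_i,c_i)],\\
\alpha_i&:=w_i[J(z_i)-J(y_i)-F(z_i,y_i)],\\
\beta_i&:=w_i[J(y_i)-J(c_i)-F(y_i,c_i)].
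\end{aligned}
$$

The term $h_i$ is the future cost of moving the terminal state from $c_i$ to $z_i$ that $F$ fails to predict. Assumption 2 gives

$$
h_i\le Lw_i\delta_i,\qquad \alpha_i\le Lw_i\sigma(z_i,y_i),\qquad\beta_i\le Lw_i\sigma(y_i,c_i). \tag{5}
$$

The controller cannot observe $h_i$. The first lemma shows that it observes sums of these terms up to two boundary terms.

**Lemma 1.** If Assumptions 1 and 2 hold, then (4) is well defined and (3) has a solution at every update. Moreover,

$$
\Delta(a,b)=\alpha_a+\sum_{a<i<b}h_i+\beta_b\qquad(0\le a<b), \tag{6}
$$

and $\rho=\hat L_0\le\hat L_1\le\dots\le\max\{\rho,L\}$.

*Proof.* Suppose that updates $0,\dots,j-1$ have been carried out. Let $G_i(z):=w_i[J_\pi^{t_i}(z)-J_\pi^{t_i}(y_i)]$. Applying (2) at $z_i$ and at $y_i$ gives, for $i<j$,

$$
C_\pi(t_i,t_{i+1};z_i)-C_\pi(t_i,t_{i+1};y_i)=G_i(z_i)-G_{i+1}(c_{i+1}).
$$

Summing over $a\le i<b$ and subtracting $S_F(a,b)$ yields (6) for $b\le j$. By (5), $\Delta(a,b)\le LS_\sigma(a,b)$. The closed set in (4) therefore contains $\max\{\rho,L\}$, so its minimum exists and is at most this number. The set shrinks as $j$ increases, which gives monotonicity.

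Take the $N-M$ unapplied inputs of plan $j-1$ and append $M$ inputs of $\pi$. This candidate satisfies the constraints and ends at $c_j\in\mathbb X_j$. The feasible set of (3) is thus a nonempty closed subset of the compact set $\mathbb U^N$. The objective is lower semicontinuous, so a minimizer exists. The claim follows by induction. ∎

### A. Cost decrease inequality

Let $P_j$ be the discounted cost incurred before time $jM$ plus the discounted stage costs of plan $j$. In particular, $P_{-1}=C_\pi(0,t_{-1};x)$. Define the shifted cost

$$
\bar V_j:=P_j+w_jJ_\pi^{t_j}(z_j).
$$

By (2), $\bar V_{-1}=J_\pi^0(x)$.

**Lemma 2 (Cost decrease inequality).** Let Assumptions 1 and 2 hold and let $j\ge0$. If $\mu$ is admissible and $\tilde z_j:=\phi_\mu(t_{j-1},t_j;z_{j-1})\in\mathbb X_j$, then

$$
\begin{aligned}
P_j+w_j[F(z_j,c_j)+\rho_j\delta_j]\le{}&P_{j-1}+C_\mu(t_{j-1},t_j;z_{j-1})\\
&+w_j[F(\tilde z_j,c_j)+\rho_j\sigma(\tilde z_j,c_j)].
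\end{aligned} \tag{7}
$$

In particular,

$$
\bar V_j\le\bar V_{j-1}+h_j-\rho_jw_j\delta_j. \tag{8}
$$

*Proof.* The unapplied inputs of plan $j-1$, followed by $M$ inputs of $\mu$, are feasible for (3). Compare their objective value with the optimal one and add the cost incurred before time $jM$. This gives (7).

For $\mu=\pi$ we have $\tilde z_j=c_j$, so the last bracket in (7) vanishes. By (2),

$$
C_\pi(t_{j-1},t_j;z_{j-1})=w_{j-1}J_\pi^{t_{j-1}}(z_{j-1})-w_jJ_\pi^{t_j}(c_j).
$$

Substituting this and adding $w_jJ_\pi^{t_j}(z_j)$ to both sides gives (8). ∎

### B. Accumulated terminal error

A single error term in (8) can be as large as in [11], and $\rho_j$ need never reach $L$. Nevertheless, the sum of these terms is bounded above. Define

$$
\Gamma:=\sup\{F(z,y)+F(y,c)-F(z,c)\mid z,y,c\in\mathbb X,\ \sigma(z,y)\le D,\ \sigma(c,y)\le D\}\ge0.
$$

This constant is finite if $\mathbb X$ is compact. It is zero if $F=0$, or more generally if $F(z,c)=\hat J(z)-\hat J(c)$ for an approximate value function $\hat J$. Set $B:=0$ if $L\le\rho$, and otherwise

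$$
B:=\frac{(1+\varepsilon)^2}{\varepsilon}\,D\,(L-\rho)+\frac{1+\varepsilon}{2\varepsilon}\,\Gamma\ln\frac L\rho. \tag{9}
$$

**Lemma 3 (Accumulated error).** If Assumptions 1 and 2 hold, then for every $n\ge0$,

$$
\sum_{j=0}^n(h_j-\rho_jw_j\delta_j)\le\gamma^N\min\Big\{d\sum_{j=0}^n\gamma^{jM},\ B\Big\}.
$$

*Proof.* Since $\rho_j\ge\rho$ and $\delta_j\le\tau$, (5) bounds the $j$-th summand by $w_jd$. This proves the first bound, and also the second if $L\le\rho$. Assume from now on that $L>\rho$ and $\Gamma<\infty$.

Write $\bar D:=\gamma^ND$, $\bar\Gamma:=\gamma^N\Gamma$ and $I:=\{j\mid 0\le j\le n,\ z_j\ne c_j\}$. For indices outside $I$ we have $h_j=\delta_j=0$. For $j\in I$, the definition of $\mathbb X_j$ and $w_j\le\gamma^N$ give

$$
w_j\sigma(z_j,y_j)\le\bar D,\qquad w_j\sigma(y_j,c_j)\le\bar D,\qquad h_j\le\alpha_j+\beta_j+\bar\Gamma. \tag{10}
$$

*Step 1: grouping the updates.* Let $\eta:=2\varepsilon/(1+\varepsilon)$. For $\theta\in[0,1)$, consider the grid

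$$
\mathcal G_\theta:=\{e^{\eta(i+\theta)}\mid i\in\mathbb Z\}.
$$

Let $\lceil v\rceil_\theta$ be the smallest grid point that is at least $v$. Among the values $\lceil\hat L_j\rceil_\theta$ with $j\in I$, let $\nu_1<\dots<\nu_p$ be those below $L$, where $p\ge0$. Put $\nu_{p+1}:=L$.

For $r\le p$, let $I_r:=\{j\in I\mid\lceil\hat L_j\rceil_\theta=\nu_r\}$ and $b_r:=\max I_r$. Let $I_{p+1}$ contain the remaining elements of $I$. Since $\hat L_j$ is nondecreasing, $I_1,\dots,I_{p+1}$ are consecutive blocks of $I$. Set $s_r:=\sum_{j\in I_r}w_j\delta_j$.

*Step 2: bounding each group.* We claim that

$$
\sum_{j=0}^nh_j\le\sum_{r=1}^{p+1}\nu_rs_r+\sum_{r=1}^p\big[(\nu_r+\nu_{r+1})\bar D+\bar\Gamma\big]. \tag{11}
$$

For $p=0$ this follows from (5). For $p\ge1$, use (10) to replace each $h_{b_r}$ by $\beta_{b_r}+\alpha_{b_r}+\bar\Gamma$. Apart from $p\bar\Gamma$, the resulting sum consists of the following pieces.

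- The first piece is $\sum_{j<b_1}h_j+\beta_{b_1}$. Let $a:=\min I$. No terminal state has moved before update $a$, so $c_a=y_a$. Hence $h_a=\alpha_a$, $\beta_a=0$ and $\sigma(z_a,y_a)=\delta_a$. If $a=b_1$, the piece is zero. Otherwise it equals $\Delta(a,b_1)$ by (6), and (4) and (10) give
$$\Delta(a,b_1)\le\hat L_{b_1}S_\sigma(a,b_1)\le\nu_1(s_1+\bar D).$$
- For $2\le r\le p$, the $r$-th piece is $\alpha_{b_{r-1}}+\sum_{b_{r-1}<j<b_r}h_j+\beta_{b_r}$. It equals $\Delta(b_{r-1},b_r)$, which is at most $\nu_r(s_r+2\bar D)$ by (4) and (10).
- The last piece is $\alpha_{b_p}+\sum_{b_p<j\le n}h_j$. It is at most $L(\bar D+s_{p+1})$ by (5) and (10).

Adding these bounds proves (11).

For every $r\le p+1$ and $j\in I_r$ we have $\nu_r\le\lceil\hat L_j\rceil_\theta$. For $r\le p$, let $g_r$ be the largest grid point strictly below $\nu_{r+1}$. Then $\nu_r\le g_r<\nu_{r+1}\le e^\eta g_r$, so the $g_r$ are distinct points of $\mathcal G_\theta\cap[\rho,L)$. Therefore (11) implies

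$$
\sum_{j=0}^nh_j\le\sum_{j=0}^n\lceil\hat L_j\rceil_\theta\,w_j\delta_j+\sum_{g\in\mathcal G_\theta\cap[\rho,L)}\big[(1+e^\eta)g\bar D+\bar\Gamma\big]. \tag{12}
$$

*Step 3: averaging over the grid.* The closed loop does not depend on $\theta$, so we may integrate (12) over $\theta\in[0,1)$. For $v>0$,

$$
\int_0^1\lceil v\rceil_\theta\,\mathrm d\theta=v\,\frac{e^\eta-1}{\eta}=v\sum_{i\ge0}\frac{\eta^i}{(i+1)!}\le\frac{v}{1-\eta/2}=(1+\varepsilon)v,
$$

where we used $(i+1)!\ge2^i$. The first sum on the right of (12) thus integrates to at most $\sum_j\rho_jw_j\delta_j$. With the substitution $g=e^{\eta(i+\theta)}$, the second integrates to

$$
\frac1\eta\int_\rho^L\big[(1+e^\eta)g\bar D+\bar\Gamma\big]\frac{\mathrm dg}{g}=\frac{1+e^\eta}{\eta}\bar D(L-\rho)+\frac{\bar\Gamma}{\eta}\ln\frac L\rho.
$$

Finally,

$$
\frac{1+e^\eta}{\eta}=\frac{e^\eta-1}{\eta}+\frac2\eta\le(1+\varepsilon)+\frac{1+\varepsilon}{\varepsilon}=\frac{(1+\varepsilon)^2}{\varepsilon},
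$$

so the second integral is at most $\gamma^NB$. ∎

### C. Nominal performance bounds

**Theorem 1 (Transient performance bound).** If Assumptions 1 and 2 hold, then $\rho_j\le\bar\rho:=(1+\varepsilon)\max\{\rho,L\}$ for all $j$. For all $n\ge0$,

$$
\bar V_n\le J_\pi^0(x)+\gamma^N\min\Big\{d\sum_{j=0}^n\gamma^{jM},\ B\Big\}. \tag{13}
$$

If, in addition, all $\ell_k$ and $J_\pi^k$ are nonnegative, then for all $T\ge1$,

$$
\sum_{k=0}^{T-1}\gamma^k\ell_\kappa(k)\le J_\pi^0(x)+\gamma^N\min\Big\{d\sum_{j=0}^{\lceil T/M\rceil-1}\gamma^{jM},\ B\Big\}. \tag{14}
$$

*Proof.* The bound on $\rho_j$ follows from Lemma 1. Summing (8) and applying Lemma 3 gives (13). For (14), take $n=\lceil T/M\rceil-1$. The first $(n+1)M\ge T$ terms of $P_n$ are closed-loop costs, and all remaining terms of $\bar V_n$ are nonnegative. ∎

For the basic design with $M=1$, the first entry of the minimum in (14) is the error term of (1), so the new bound is never weaker. With $\gamma=\varepsilon=1$, that term improves from $(L-\rho)_+\tau T$ to

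$$
(L-\rho)_+\min\{\tau T,\ 4D\}.
$$

Lemmas 1 and 3 and Theorem 1 remain valid if $\mathbb X_j$ is replaced by any closed subset that contains $c_j$. If $F$ satisfies the domination condition of [12] on that subset, then every $h_j\le0$, and (8) gives (13) with no error term. If $F$ violates the condition, [12] does not apply, whereas (13) bounds the total loss by $\gamma^NB$.

**Theorem 2 (Asymptotic performance bounds).** Let Assumptions 1 and 2 hold and let $B<\infty$.

(a) If $\ell_k\ge0$ and $J_\pi$ is the infinite-horizon cost-to-go, then

$$
\sum_{k=0}^\infty\gamma^k\big(\ell_\kappa(k)-\ell_\pi(k)\big)\le\gamma^NB.
$$

(b) If $\gamma=1$, $|\ell_k|\le\bar\ell$, $F\le\bar F$ and $\sigma\le D$ everywhere, then for all $T\ge1$,

$$
\sum_{k=0}^{T-1}\big(\ell_\kappa(k)-\ell_\pi(k)\big)\le B+\bar F+LD+2N\bar\ell.
$$

For $\gamma=1$, both cases give $\limsup_{T\to\infty}\frac1T\sum_{k<T}(\ell_\kappa(k)-\ell_\pi(k))\le0$.

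*Proof.* For (a), let $T\to\infty$ in (14). For (b), take $n=\lceil T/M\rceil-1$. By (2), (13) and Assumption 2,

$$
P_n-C_\pi(0,t_n;x)\le B+J_\pi^{t_n}(y_n)-J_\pi^{t_n}(z_n)\le B+\bar F+LD.
$$

Since $0\le t_n-T<N$, truncating both sums at time $T$ changes their difference by at most $2N\bar\ell$. Dividing by $T$ gives the last claim. ∎

The corresponding average bound in [11] is $d$. Part (b) also covers policies whose undiscounted total cost is infinite.

### D. Improvement over the guiding policy

Because the weight stays below $\bar\rho$, the controller can be compared with policies that it does not know. Call an admissible policy $\mu$ *$\tau$-close* to $\pi$ if

$$
\sigma\big(\phi_\mu(k,k+M;x),\phi_\pi(k,k+M;x)\big)\le\tau\qquad\forall k\ge0,\ \forall x\in\mathbb X.
$$

**Theorem 3 (Comparison with other policies).** Let Assumptions 1 and 2 hold with $F=0$, and let $\sigma$ be a metric with $\sigma\le D$ everywhere. Let $\mu$ be $\tau$-close to $\pi$ and have a value function that is $L_\mu$-Lipschitz with respect to $\sigma$. Define $d_\mu:=\tau(L_\mu+\max\{L_\mu,\bar\rho\})$. Then for all $n\ge0$,

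$$
P_n+w_nJ_\mu^{t_n}(z_n)\le P_{-1}+w_{-1}J_\mu^{t_{-1}}(z_{-1})+\gamma^Nd_\mu\sum_{j=0}^n\gamma^{jM}. \tag{15}
$$

If $\gamma=1$ and $|\ell_k|\le\bar\ell$, then for all $T\ge1$,

$$
\sum_{k=0}^{T-1}\big(\ell_\kappa(k)-\ell_\mu(k)\big)\le d_\mu\lceil T/M\rceil+2L_\mu D+4N\bar\ell. \tag{16}
$$

*Proof.* Since $\mu$ is $\tau$-close and $\sigma\le D$, we have $\tilde z_j\in\mathbb X_j$. Let $U_j:=P_j+w_jJ_\mu^{t_j}(z_j)$. By (7), (2) and the triangle inequality,

$$
\begin{aligned}
U_j-U_{j-1}&\le w_j\big[J_\mu^{t_j}(z_j)-J_\mu^{t_j}(\tilde z_j)+\rho_j(\tau-\delta_j)\big]\\
&\le w_j\big[L_\mu(\tau+\delta_j)+\rho_j(\tau-\delta_j)\big].
\end{aligned}
$$

The last bracket is affine in $\delta_j\in[0,\tau]$, with endpoint values $\tau(L_\mu+\rho_j)$ and $2\tau L_\mu$. It is therefore at most $d_\mu$, and summation gives (15).

For (16), take $n=\lceil T/M\rceil-1$. In (15), replace $z_{-1}$ and $z_n$ by the states of $\mu$'s own trajectory at times $t_{-1}$ and $t_n$. This costs at most $2L_\mu D$. Replacing $P_{-1}$ by $C_\mu(0,t_{-1};x)$ costs at most $2N\bar\ell$. By (2),

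$$
P_n\le C_\mu(0,t_n;x)+(n+1)d_\mu+2L_\mu D+2N\bar\ell.
$$

Truncating at time $T$ costs at most another $2N\bar\ell$. ∎

For $M=N$, the sum of the first two terms on the right of (15) is $J_\mu^0(x)$, and the average gap in (16) is $d_\mu/N$. If also $\tau=D$, every admissible policy is $\tau$-close. Under the hypotheses of (16), the closed loop then has bounded excess cost over $\pi$ and is within $O(1/N)$ of the average cost of every admissible policy with a Lipschitz value function. No controllability or dissipativity assumption is used.

## IV. Worst-Case Examples

This section uses the basic design and $\gamma=1$. All state and input sets are finite, so Assumption 1 holds automatically.

### A. A fixed weight

The linear growth in (1) is a property of the fixed-weight controller, and cannot be removed by a better analysis.

**Proposition 1.** Let $N\ge1$, $\tau>0$ and $0<\rho<\rho'<L$. There is a time-invariant problem with $\ell\ge0$ and a finite, $L$-Lipschitz cost-to-go $J_\pi$ on which the controller of [11] pays $(L-\rho')\tau$ at every step.

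*Proof.* Let the state be $(v,Kb_1,\dots,Kb_{N-1})$, with $v\in\{0,\tau\}$, $b_i\in\{0,1\}$ and $K:=2N\tau$. Write the input as $b_N:=u\in\{0,1\}$. Define

$$
v^+=\tau b_1,\qquad b_i^+=b_{i+1},\qquad\ell=v(L-\rho'b_1),\qquad\pi\equiv0.
$$

The policy reaches the origin within $N$ steps, so $0\le J_\pi\le NL\tau$. Two states that differ only in $v$ have values within $L\tau$ of each other. Any other two distinct states are at least $K$ apart. Thus $J_\pi$ is $L$-Lipschitz.

Start from $x=(\tau,K,\dots,K)$. The center is the origin, and the predicted terminal state is $(\tau u(0),Ku(1),\dots,Ku(N-1))$. The terminal constraint forces $u(1)=\dots=u(N-1)=0$. Choosing $u(0)=1$ saves $\rho'\tau$ at the last predicted stage and incurs the smaller penalty $\rho\tau$, so it is the unique optimum. The next state is again $x$, and the next center is again the origin. The stage cost is $(L-\rho')\tau$ forever. ∎

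### B. Arbitrary controllers with finite preview

Fix $N\ge1$, $\rho>0$ and $0<2\tau\le D$. An *instance* is a problem satisfying Assumptions 1 and 2, for some $L$, in which $\mathbb X\subset\mathbb R$ has diameter at most $D$ and the stage costs are nonnegative and uniformly bounded.

A *controller with preview $N$* is a deterministic rule that satisfies the constraints and computes $u(k)$ from $\mathbb X$, $\mathbb U$, $x$ and $(f_i,\ell_i,\pi_i)_{i<k+N}$. Its computational effort is unrestricted.

**Definition 1.** Such a controller is *$r$-efficient* if

$$
\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\big(\ell_\kappa(k)-\ell_\mu(k)\big)\le\frac{r\lambda\tau}{N}
$$

for every instance, every $\lambda\ge\rho$ and every policy $\mu$ such that $\mu$ is $\tau$-close to $\pi$ (with $M=N$) and both policies have $\lambda$-Lipschitz value functions.

By Theorem 3, the controller of Section II with $M=N$ and any fixed tie-breaking rule is $(2+\varepsilon)$-efficient.

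**Theorem 4 (Lower bounds).**

(a) No controller with preview $N$ is $r$-efficient for any $r<2$.

(b) Let $\varepsilon\in(0,1]$ and $L>(1+2\varepsilon)\rho$. For every $(2+\varepsilon)$-efficient controller with preview $N$, there is an instance whose stage costs vanish after finitely many steps, whose cost-to-go $J_\pi$ is $L$-Lipschitz, and on which

$$
\sum_{k=0}^\infty\ell_\kappa(k)\ge J_\pi^0(x)+\frac{D-\tau}{\varepsilon}\Big(\frac{L}{1+2\varepsilon}-\rho\Big). \tag{17}
$$

*Proof.* In both constructions $\pi\equiv0$. At times that are not multiples of $N$, we set $f_k(x,u)=x$ and $\ell_k=0$. We call time $jN$ *round $j$*, and write $a_j$ for the controller's input in that round.

The input $a_j$ does not depend on the data of later rounds. We may therefore define round $j+1$ in terms of $a_0,\dots,a_j$. Every finite initial segment of these data extends to an instance by appending rounds with constant state and zero cost, so the controller's inputs are defined.

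*(a)* Let $\mathbb X=\mathbb U=\{-\tau,0,\tau\}$ and $x=0$. Set $s_{-1}:=1$ and choose $s_j\in\{-1,1\}$ with $s_ja_j=|a_j|$. In round $j$, let

$$
f_{jN}(x,u)=u,\qquad\ell_{jN}(x,u)=2\rho\tau+\rho s_{j-1}x-\rho|u|.
$$

Let $\mu$ apply $-s_j\tau$ in round $j$. This policy is $\tau$-close to $\pi$. Both policies have value functions equal to $\rho s_jx$ plus a constant for $jN<k\le(j+1)N$, and these are $\rho$-Lipschitz.

Attribute the term $\rho s_jx$ of round $j+1$ to round $j$. The controller then pays $2\rho\tau$ per round, and $\mu$ pays zero. The average gap is $2\rho\tau/N$.

*(b) Step 1: construction.* Let

$$
m:=\Big\lfloor\frac{2(D-\tau)}{\varepsilon\tau}\Big\rfloor+1\ge3,\qquad q:=(1+2\varepsilon)^{1/m}.
$$

Since $\tau m/2>(D-\tau)/\varepsilon$, we can choose $\varepsilon'\in(\varepsilon,2\varepsilon)$ such that

$$
\frac{(2\varepsilon-\varepsilon')\tau m}{2\varepsilon}\ge\frac{D-\tau}{\varepsilon}. \tag{18}
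$$

Let $\mathbb X$ consist of points $p_0>p_1>\dots>p_m=0$ whose gaps $g_i:=p_i-p_{i+1}$ are

$$
g_0=\tau,\qquad g_i=\tfrac\tau2(q^{m-i}-1)\quad(1\le i<m).
$$

By convexity, $q^b-1\le2\varepsilon b/m$ for $0\le b\le m$. Hence $p_0\le\tau+\varepsilon\tau(m-1)/2\le D$.

Let $\mathbb U=\{0,1\}$ and $x=p_1$. Put $a_{-1}:=0$. For $j\ge-1$, let $n_j:=\sum_{0\le i<j}a_i$ and $\lambda_j:=\rho q^{n_j}$. Define maps $Q_j$ for $j\ge0$ and functions $W_j$ for $j\ge-1$ by

$$
Q_j(p_i):=\begin{cases}p_{\min\{i+1,m\}}&\text{if }a_{j-1}=1,\\p_{\max\{i,1\}}&\text{if }a_{j-1}=0,\end{cases}
\qquad
W_j(p_i):=\begin{cases}\lambda_jp_i&\text{if }i\ge1,\\\lambda_j(p_1+q^m\tau)&\text{if }i=0,\ a_j=1,\\\lambda_j(p_1-\tau)&\text{if }i=0,\ a_j=0.\end{cases}
$$

In round $j$, let $f_{jN}(x,u)=p_0$ if $u=1$ and $Q_j(x)=p_1$, and let $f_{jN}(x,u)=Q_j(x)$ otherwise. Let

$$
\ell_{jN}(x,u)=K_j+W_{j-1}(x)-\lambda_jQ_j(x)-u\,\tau\lambda_j\big(1+\varepsilon'+\mathbf 1[Q_j(x)\ne p_1]\big),
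$$

where the constant $K_j$ makes the minimum of $\ell_{jN}$ zero. These data depend only on $a_0,\dots,a_{j-1}$.

By induction, $Q_j$ maps the controller's state to $p_1$. Round $j$ thus leaves it at $p_0$ if $a_j=1$ and at $p_1$ if $a_j=0$. Since $Q_j$ never takes the value $p_0$,

$$
\ell_{jN}(x,0)=K_j+W_{j-1}(x)-W_j(Q_j(x)). \tag{19}
$$

So $\pi$ has a value function equal to $W_j$ plus a constant for $jN<k\le(j+1)N$. Along the closed loop,

$$
\ell_\kappa(jN)=K_j+W_{j-1}(x(jN))-W_j(x(jN+N))+a_j\tau\lambda_j(2\varepsilon-\varepsilon'). \tag{20}
$$

*Step 2: the controller chooses $a_j=1$ infinitely often.* Suppose instead that $a_j=0$ for all $j\ge j_0$, and let $\lambda:=\lambda_{j_0}$. Then $\lambda_j\le\lambda$ for all $j$, and the stage costs are uniformly bounded. We first show that $\pi$ has a $\lambda$-Lipschitz value function.

Let $\omega(b):=\tau(\rho q^b-\lambda)_+$. For $j\ge-1$, define $E_j$ by $E_j(p_m)=0$ and

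$$
E_j(p_i)-E_j(p_{i+1})=\begin{cases}\omega(n_j+m-i)&\text{if }1\le i<m,\\a_j\,\omega(n_j+m)&\text{if }i=0.\end{cases}
$$

Then $E_{j-1}=E_j\circ Q_j$ for $j\ge0$. Both sides vanish at $p_m$, so it suffices to compare increments across the gaps.

- If $a_{j-1}=0$, then $n_j=n_{j-1}$. The increments agree for $i\ge1$, and both vanish for $i=0$.
- If $a_{j-1}=1$, then $n_j=n_{j-1}+1$. For $i\le m-2$, the increment of $E_j\circ Q_j$ is $\omega(n_j+m-i-1)=\omega(n_{j-1}+m-i)$, as required. For $i=m-1$ it is zero, and that of $E_{j-1}$ is $\omega(n_j)=0$.

Consequently (19) also holds with $\tilde W_j:=W_j-E_j$ in place of $W_j$. Up to constants, the $\tilde W_j$ therefore form a value function of $\pi$. For $1\le i<m$,

$$
0\le\omega(n_j+m-i)\le\tau\lambda_j(q^{m-i}-1)=2\lambda_jg_i,
$$

so the increment of $\tilde W_j$ across gap $i$ lies in $[-\lambda_jg_i,\lambda_jg_i]$. Across gap $0$, it equals $\tau\min\{\lambda_jq^m,\lambda\}$ if $a_j=1$ and $-\tau\lambda_j$ if $a_j=0$. Hence every $\tilde W_j$ is $\lambda$-Lipschitz.

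Let $\mu$ apply $u=1$ in the rounds $j\ge j_0$ and $u=0$ at all other times. Any $N$ consecutive steps contain exactly one round, so $\mu$ is $\tau$-close to $\pi$. For $j\ge j_0$ we have $\tilde W_j(p_0)-\tilde W_j(p_1)=-\tau\lambda$. Treating the cases $Q_j(x)=p_1$ and $Q_j(x)\ne p_1$ separately gives, for every $x\in\mathbb X$,

$$
\ell_{jN}(x,1)=K_j-(2+\varepsilon')\tau\lambda+\tilde W_{j-1}(x)-\tilde W_j(f_{jN}(x,1)). \tag{21}
$$

Thus $\mu$ also has a $\lambda$-Lipschitz value function. Sum (20) along the closed loop and (21) along the trajectory of $\mu$, over the rounds $j\ge j_0$. The terms in $W$ and $\tilde W$ telescope and are bounded. The average gap is therefore $(2+\varepsilon')\lambda\tau/N$, which contradicts $(2+\varepsilon)$-efficiency.

*Step 3: the accumulated loss.* Let $n\ge1$ be the largest integer with $\rho q^{n-1+m}\le L$. By Step 2, there is a round $j^*$ in which the controller chooses the input $1$ for the $n$-th time.

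Keep all data before round $j^*+1$. From that round on, hold the state constant. Let the stage cost be $W_{j^*}(x)\ge0$ in round $j^*+1$ and zero afterwards. This does not change $a_0,\dots,a_{j^*}$.

By (19), each cost-to-go $J_\pi^k$ of the modified instance is either zero or equal to a constant plus some $W_j$ with $j\le j^*$. Such a $W_j$ has Lipschitz constant at most $\lambda_jq^m\le\rho q^{n-1+m}\le L$. Summing (19) along the policy's trajectory and (20) along the closed loop gives

$$
\sum_{k=0}^\infty\ell_\kappa(k)-J_\pi^0(x)=(2\varepsilon-\varepsilon')\tau\sum_{i=0}^{n-1}\rho q^i=(2\varepsilon-\varepsilon')\tau\,\frac{\rho q^n-\rho}{q-1}.
$$

Maximality of $n$ gives $\rho q^n>L/(1+2\varepsilon)$, and $q-1\le2\varepsilon/m$. Together with (18), this proves (17). ∎

For $L>(1+2\varepsilon)\rho$, Theorems 1, 3 and 4 show that the smallest worst-case excess cost of a $(2+\varepsilon)$-efficient controller, over instances with a finite $L$-Lipschitz cost-to-go, lies between

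$$
\frac{D-\tau}{\varepsilon}\Big(\frac L{1+2\varepsilon}-\rho\Big)\qquad\text{and}\qquad\frac{(1+\varepsilon)^2D}{\varepsilon}(L-\rho).
$$

For fixed $L>\rho$, the ratio of these bounds tends to one as $\varepsilon\to0$ and $\tau/D\to0$. In particular, neither the factor $D$ nor the factor $1/\varepsilon$ in (9) can be removed while efficiency is retained. A $2$-efficient controller admits no excess-cost bound that depends only on $L,\rho,\tau,D$ and $N$.

## V. Conclusion

Tuning the terminal weight from rollout costs replaces the accumulating error term of PG-MPC by a constant, without knowledge of the policy's value function or its Lipschitz constant. On bounded state sets, the multi-step controller also competes with nearby policies that have Lipschitz value functions. The trade-off between the two guarantees is asymptotically optimal among deterministic controllers with the same preview.

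The lower bound uses time-varying data. It does not cover randomized controllers, or controllers that can simulate a known model arbitrarily far ahead. The upper bounds are nominal and assume that (3) is solved exactly. Robustness to disturbances, and an extension of the stability result of [12] to a self-tuned weight, remain open.
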